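\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[authoryear, comma]{natbib}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\med}{median}

\title{Third-price rules and worst-case efficiency\\ in position auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A seller auctions $m$ strictly ranked slots to $n>m$ agents whose distinct valuations are common knowledge among them. Tied winners pay their own bid. We characterize the pure-strategy Nash equilibrium outcomes of the $k$-price position auction for $3\le k\le n-m+1$. With $m\ge2$, every pure equilibrium assigns all slots but the last efficiently, and the pure price of anarchy is exactly $1+1/(4m-4)$, with no restriction on overbidding. If the seller knows an upper bound on valuations, a variant of the third-price rule always has pure equilibria, and all of them are efficient and envy-free. With one slot, this is impossible for any anonymous price that is nondecreasing in rival bids and independent of the winner's bid. Allowing dependence on the winner's bid, and given the same upper bound, we implement exactly the envy-free outcomes in pure equilibrium for every $m$, with one bid per agent.
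\end{abstract}

\section{Introduction}

We consider a seller who allocates $m$ ranked slots among $n>m$ agents by sealed bids. Higher slots receive strictly more clicks. The agents have distinct valuations per click, which are known to them but not to the seller. In the $k$-price position auction, the $j$th highest bidder takes slot $j$ and pays the $(j+k-1)$th highest bid per click. Thus $k=2$ is the generalized second-price auction (GSP) of sponsored search, while $k=3$ charges each winner the bid two places below her own. We ask which pricing rules make \emph{every} equilibrium efficient, or nearly so. Unless we say otherwise, equilibrium means pure-strategy Nash equilibrium. Overbidding is allowed, and ties are broken at random, with tied winners paying their own bid.\\

For $3\le k\le n-m+1$, we find all equilibrium outcomes (Proposition \ref{prop:kprice}). Equilibria exist, and each of them gives the first $m-1$ slots to the $m-1$ highest-valuation agents, in order. The reason is that two neighbors in the ranking can trade places without changing the price of either slot, so in equilibrium neither envies the other. With $m\ge 2$ slots, the price of anarchy (the supremum of the ratio of optimal to equilibrium welfare) is exactly
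$$1+\frac{1}{4(m-1)},$$
and every equilibrium raises at least a third of the Vickrey--Clarke--Groves (VCG) revenue (Corollary \ref{cor:welfare}). With unrestricted bids, GSP guarantees no positive fraction of either benchmark.\\

We then remove the remaining loss, assuming that the seller knows an upper bound on valuations. Consider anonymous prices that are nondecreasing in rival bids and independent of the winner's own bid. Such prices can guarantee both existence and efficiency of equilibria if and only if there are at least two slots (Proposition \ref{prop:circular}). The rule that does so is a third-price rule in which the top bid prices the last slot. Finally, letting the price depend on the winner's bid, we construct an auction for every $m\ge1$ whose equilibrium outcomes are exactly the competitive (envy-free) outcomes, even when an agent's value per click falls from slot to slot. The same auction has an efficient Bayes--Nash equilibrium when values are slot-independent, private, and drawn independently from a common continuous distribution on an interval (Proposition \ref{prop:exact}).\\

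The starting point for this paper is \citet*{GZ}, who solve the case $m=1$ and show that worst-case welfare rises with $k$. With one object, moving from the second to the third price stops only the lowest-valuation agent from winning, and their efficient first-price equilibria rely on breaking ties by valuation. Our characterization shows that their ordering for $k\ge3$ concerns the last slot alone, as the third price already settles all the others. For GSP, \citet*{EOS} and \citet*{Varian} obtain efficiency by imposing envy-freeness as a refinement. Without this refinement, \citet{Caragiannis} place the pure price of anarchy between $1.259$ and $1.282$, once the weakly dominated bids above valuation are ruled out. \citet*{DFP19} look for an auction that is efficient and secures the VCG revenue under both complete and incomplete information. Among variants of the VCG, first-price and second-price auctions, they find that only a first-price auction with a separate bid for each slot qualifies. Proposition \ref{prop:exact} shows that outside these formats, given a bound on valuations, one bid per agent is enough.\footnote{Position auctions that charge a bid further down the list appear in the study of mediators by \citet*{AMT}. \citet*{Tauman} and \citet*{MS} study undominated equilibria of single-object $k$-price auctions. Our last two constructions borrow from \citet*{Hurwicz} and \citet*{Walker} the idea of computing an agent's prices from the messages of others, and the last also borrows Hurwicz's idea of penalizing inconsistent messages. See \citet*{Svensson} for Nash implementation of competitive outcomes with indivisible goods.}

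\section{Model}

There are $m\ge1$ slots and a set $N=\{1,\dots,n\}$ of $n>m$ agents, each of whom can use at most one slot. Slot $j$ receives $\alpha_j$ clicks and agent $i$ values a click at $v_i$, where
$$\alpha_1>\dots>\alpha_m>0\qquad\text{and}\qquad 1>v_1>\dots>v_n>0.$$
We set $\alpha_j=0$ for $j>m$. Agent $i$ gets utility $\alpha_j(v_i-p)$ from slot $j$ at a price of $p$ per click, and utility $0$ without a slot. The agents know all valuations, while the seller knows only that they lie in $(0,1)$.\footnote{For $k$-price auctions the upper bound is just a normalization. The auctions in Propositions \ref{prop:circular} and \ref{prop:exact} make use of it.} In Lemma \ref{lem:quotes} and Proposition \ref{prop:exact} only, we also allow \emph{slot-dependent valuations}. There, agent $i$ values a click in slot $j$ at $v_{ij}$, where $1>v_{i1}\ge\dots\ge v_{im}>0$, and no two agents have the same valuation for the same slot.\\

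Each agent submits one bid $b_i\in\R_+$. Agents are ranked by bid, with ties broken uniformly at random, and the agent of rank $j\le m$ wins slot $j$. Losers pay nothing. A winner whose bid equals another bid pays her own bid per click.\footnote{This convention is part of the design, and serves to rule out equilibria in which winners pool. If tied winners paid the usual $k$-price instead, Proposition \ref{prop:kprice} would describe only those equilibria whose $m+1$ highest bids are distinct. Others could then exist, such as $b=(0.3,0.3,0.3,0)$ for $k=3$, $\alpha=(2,1)$ and $v=(0.4,0.3,0.2,0.1)$.} We write $b_{(r)}$ for the $r$th highest bid, and $b_{-i}$ for the bids of the rivals of agent $i$ in decreasing order. If agent $i$ wins slot $j$ without a tie, and $b_{-i}=c=(c_1,\dots,c_{n-1})$, her price per click is
$$q_j(c)+\lambda(b)\,(b_i-c_j).$$
An \emph{auction} is a choice of functions $q_j$ with $0\le q_j(c)\le c_j$, and of a symmetric function $\lambda$ with values in $[0,1]$. In particular, auctions are anonymous and nobody pays more than her bid. We call $q_j(b_{-i})$ the \emph{quote} to agent $i$ for slot $j$.\\

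The first-price auction has $q_j(c)=c_j$ and $\lambda\equiv1$. For $k\in\{2,\dots,n-m+1\}$, the \emph{$k$-price auction} has $q_j(c)=c_{j+k-2}$ and $\lambda\equiv0$, so that slot $j$ sells at $b_{(j+k-1)}$. An auction is \emph{rival-priced} if $\lambda\equiv0$ and every $q_j$ is nondecreasing. This class contains the $k$-price auctions and the VCG auction.\\

An \emph{outcome} $(\sigma,p)$ gives each slot $j$ to a different agent $\sigma(j)$ at a price $p_j\ge0$ per click. Its welfare is $\sum_j\alpha_jv_{\sigma(j)}$, and it is \emph{efficient} if this sum is maximal. It is \emph{competitive}, or envy-free, if every agent has non-negative utility and no agent strictly prefers any slot $j$ at price $p_j$ to what she has. Set $p_{m+1}=0$, and for $j\le m$ let
$$\pi_j=\frac{\alpha_jp_j-\alpha_{j+1}p_{j+1}}{\alpha_j-\alpha_{j+1}}$$
be the price of each extra click gained by moving from rank $j+1$ to rank $j$. Then $\pi_m=p_m$, and for any valuation $v$,
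\begin{equation}\label{eq:step}
\alpha_j(v-p_j)-\alpha_{j+1}(v-p_{j+1})=(\alpha_j-\alpha_{j+1})(v-\pi_j).
\end{equation}
Hence an outcome is competitive if and only if $\sigma(j)=j$ and $\pi_j\in[v_{j+1},v_j]$ for all $j\le m$. The \emph{VCG outcome} is the competitive outcome with $\pi_j=v_{j+1}$ for all $j$. With slot-dependent valuations, competitive outcomes still exist and are efficient \citep*{SS}, and they charge each winner at least her VCG payment \citep*{Leonard}.

\section{Results}

We begin by reducing the equilibrium conditions of any auction to a comparison of quotes.

\begin{lemma}\label{lem:quotes}
In any auction, with possibly slot-dependent valuations, a bid profile $b$ is an equilibrium if and only if
\begin{enumerate}[label=(\alph*)]
\item $b_{(1)}>\dots>b_{(m+1)}$ and $\lambda(b)=0$, and
\item each agent $i$ has utility at least $0$, and at least $\alpha_j(v_{ij}-q_j(b_{-i}))$ for every $j\le m$.
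\end{enumerate}
\end{lemma}

\begin{proof}
Let $b$ be an equilibrium. Utilities are non-negative, since a bid of $0$ costs nothing. Suppose that the set $T$ of agents bidding some $x$ has at least two members, and that the best rank they share is $j\le m$. Let $\bar\alpha$ be the average number of clicks over the ranks they share, so that $0<\bar\alpha<\alpha_j$. Each $i\in T$ has utility at most $\bar\alpha(v_{ij}-x)$, and so $v_{ij}\ge x$. As valuations are distinct, $v_{ij}>x$ for some $i\in T$. For small $\varepsilon>0$, a bid of $x+\varepsilon$ gives this agent at least $\alpha_j(v_{ij}-x-\varepsilon)$, which is a strict improvement. Therefore $b_{(1)}>\dots>b_{(m+1)}$.

It follows that every agent faces rival bids with $c_1>\dots>c_m$. By bidding $c_j+\varepsilon$, she wins slot $j$ at a price of at most $q_j(c)+\varepsilon$. Letting $\varepsilon\to0$ gives (b). Applying (b) to the top bidder and slot $1$ gives $\lambda(b)=0$.

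Conversely, whatever an agent bids, she can end up in slot $j$ only if her bid is at least $c_j$. She then pays at least $q_j(c)$, whether or not she is tied. So (b) rules out every deviation.
\end{proof}

Our first main result describes the equilibrium outcomes of $k$-price auctions with $k\ge3$. Every competitive outcome can occur, and only the last slot can be misallocated. For $m=1$, the outcomes are those found by \citet*{GZ}.

\begin{proposition}\label{prop:kprice}
Let $3\le k\le n-m+1$. The outcome $(\sigma,p)$ arises in an equilibrium of the $k$-price auction if and only if
\begin{enumerate}[label=(\roman*)]
\item $\sigma(j)=j$ for all $j<m$, and $m\le\sigma(m)\le n-k+2$;
\item $\pi_j\in[v_{\sigma(j+1)},v_j]$ for all $j<m$, and $p_m\in[v_{n-k+3},v_{\sigma(m)}]$;
\item when $m\ge2$, no loser has a valuation above $p_{m-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given a bid profile, write $p_j=b_{(j+k-1)}$ for $0\le j\le m$, and rank tied losers in any fixed order. The agent of rank $r$ faces rival bids $c_l=b_{(l)}$ for $l<r$ and $c_l=b_{(l+1)}$ for $l\ge r$. Her quote for slot $j$ is therefore
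\begin{equation}\label{eq:quotes}
p_j\ \text{ if } r\le j+k-2,\qquad\text{and}\qquad p_{j-1}\ \text{ if } r> j+k-2.
\end{equation}

We start with necessity. Take an equilibrium, and let $w_r$ be the valuation of the agent of rank $r$. We apply Lemma \ref{lem:quotes} to three groups of agents.
\begin{enumerate}
\item Neighboring winners: Let $j<m$. Since $k\ge3$, the agents of ranks $j$ and $j+1$ are both quoted $p_j$ for slot $j$ and $p_{j+1}$ for slot $j+1$. By \eqref{eq:step}, $w_j\ge\pi_j\ge w_{j+1}$. Hence $w_1>\dots>w_m$.
\item Ranks $m+1,\dots,m+k-2$: These $k-2$ losers are quoted $p_m$ for slot $m$, so their valuations are at most $p_m$. This gives $p_m\ge v_{n-k+3}$. Also $p_m\le w_m$, so their valuations are all below $w_m$, which gives $\sigma(m)\le n-k+2$.
\item All losers, when $m\ge2$: Each is quoted at most $p_{m-1}$ for slot $m$, which gives (iii). As $p_{m-1}\le w_{m-1}$, every loser has a valuation below $w_{m-1}$. Together with $w_1>\dots>w_m$, this forces $\sigma(j)=j$ for $j<m$.
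\end{enumerate}
These observations establish (i)--(iii).\\

For sufficiency, let $(\sigma,p)$ satisfy (i)--(iii). For $j<m$, the price $p_j$ is an average of $p_{j+1}$ and $\pi_j$ with positive weights. So if $p_{j+1}\le v_{\sigma(j+1)}$, then (ii) gives $p_{j+1}\le p_j<v_j$, and the first inequality is strict when $p_{j+1}<v_{\sigma(j+1)}$. Backward induction from $p_m\le v_{\sigma(m)}$ shows that all prices are below $1$ and, when $m\ge2$, that
\begin{equation}\label{eq:monotone}
p_1>\dots>p_{m-1}\ge p_m.
\end{equation}

Place agents $\sigma(1),\dots,\sigma(m)$ first, the $k-2$ lowest-valuation agents next, and the remaining agents last. The first two groups are disjoint by (i). In this order, let the agents bid
$$(\underbrace{k,\ k-1,\ \dots,\ 2}_{k-1\text{ agents}},\ p_1,\ \dots,\ p_{m-1},\ \underbrace{p_m,\ \dots,\ p_m}_{n-m-k+2\text{ agents}}).$$
The first $m+k-2\ge m+1$ bids are strictly decreasing, and the outcome is $(\sigma,p)$. By \eqref{eq:quotes}, every quote for slot $j$ is at least $p_j$. It remains to check Lemma \ref{lem:quotes}(b) at each rank $r$.
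\begin{enumerate}
\item $r\le m$: By (ii), $v_{\sigma(r)}\le\pi_j$ for $j<r$ and $v_{\sigma(r)}\ge\pi_j$ for $j\ge r$. Summing \eqref{eq:step} shows that, at prices $p$, this agent weakly prefers slot $r$ to every other slot and to losing.
\item $m<r\le m+k-2$: The agent's valuation is at most $v_{n-k+3}\le p_m$, and all her quotes are at least $p_m$.
\item $r>m+k-2$: The agent is quoted $p_0=2$ for slot $1$, and $p_{j-1}\ge p_{m-1}$ for each slot $j\ge2$. By (iii), none of these quotes is below her valuation.
\end{enumerate}
The profile is therefore an equilibrium.\footnote{As with one object, some agents bid above their valuations here. For $k=3$, $m\ge2$ and a competitive outcome, however, no bid in this profile is weakly dominated by another bid. Each agent $i$ bids some $x$ with $\alpha_j(v_i-x)<\alpha_{j+1}v_i$ for some $j<m$: either $x\ge v_i$, or $i=j+2$ and $x=p_j$. This bid does strictly better than $x'<x$ when one rival bids between the two and the rest bid $0$. It does strictly better than $x'>x$ when $j-1$ rivals bid above $x'$, one bids between $x$ and $x'$, one bids just below $x$, and the rest bid $0$.}
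\end{proof}

The characterization lets us compute worst-case welfare exactly. Let $W^*=\sum_j\alpha_jv_j$, and let $\underline W^k$ be the lowest welfare in any equilibrium of the $k$-price auction. For $m\ge2$, let $i^*$ be the largest $i\in\{m,\dots,n\}$ such that
\begin{equation}\label{eq:threshold}
\alpha_m(v_m-v_i)\le(\alpha_{m-1}-\alpha_m)(v_{m-1}-v_m).
\end{equation}

\begin{corollary}\label{cor:welfare}
Let $m\ge2$ and $3\le k\le n-m+1$.
\begin{enumerate}[label=(\alph*)]
\item Worst-case welfare is $\underline W^k=\sum_{j<m}\alpha_jv_j+\alpha_mv_{\min\{i^*,\,n-k+2\}}$, and
$$\underline W^2\le\underline W^3\le\dots\le\underline W^{n-m+1}.$$
\item For every $\alpha$,
$$\sup_v\frac{W^*}{\underline W^k}=1+\frac{\alpha_m(\alpha_{m-1}-\alpha_m)}{\alpha_{m-1}(\alpha_1+\dots+\alpha_{m-1})}.$$
The supremum of this expression over $\alpha$ is $1+\frac1{4(m-1)}$.
\item Every equilibrium raises at least $\frac{m-1}{2m-1}\ge\frac13$ times the VCG revenue.
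\end{enumerate}
\end{corollary}

\begin{proof}
(a) Agent $m$ wins the last slot in the VCG outcome, which satisfies (i)--(iii). If instead $\sigma(m)=i$ with $m<i\le n-k+2$, then (iii) reads $p_{m-1}\ge v_m$. The largest value of $\alpha_{m-1}p_{m-1}$ that (ii) allows is $\alpha_mv_i+(\alpha_{m-1}-\alpha_m)v_{m-1}$. This is at least $\alpha_{m-1}v_m$ exactly when \eqref{eq:threshold} holds, which proves the formula and the ordering for $k\ge3$. At these largest prices we have $p_{m-1}>p_m$, also when $i=m$. The construction in Proposition \ref{prop:kprice} then has $m+1$ distinct highest bids even for $k=2$, and the same checks show that it is an equilibrium. Hence $\underline W^2\le\underline W^3$.

(b) Let $L=W^*-\underline W^k$. By (a), $L\le\alpha_mv_m$ and $L\le(\alpha_{m-1}-\alpha_m)(v_{m-1}-v_m)$. Therefore
$$\frac{L}{\alpha_m}+\frac{L}{\alpha_{m-1}-\alpha_m}\le v_{m-1},\qquad\text{that is,}\qquad L\le\frac{\alpha_m(\alpha_{m-1}-\alpha_m)}{\alpha_{m-1}}\,v_{m-1}.$$
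As $\underline W^k\ge(\alpha_1+\dots+\alpha_{m-1})v_{m-1}$, the upper bound follows. To approach it, fix $v_{m-1}$ and set $v_m=(1-\alpha_m/\alpha_{m-1})v_{m-1}$, so that \eqref{eq:threshold} holds for every $i$. Let the valuations above $v_{m-1}$ tend to $v_{m-1}$, and those below $v_m$ tend to $0$. Since $n-k+2>m$, the bounds on $L$ and $\underline W^k$ both become tight. Finally, $\alpha_m(\alpha_{m-1}-\alpha_m)\le\alpha_{m-1}^2/4$ and $\alpha_1+\dots+\alpha_{m-1}\ge(m-1)\alpha_{m-1}$. Both become tight when $\alpha_m=\alpha_{m-1}/2$ and $\alpha_1$ tends to $\alpha_{m-1}$.

(c) Let $t_j=\alpha_jp_j$ and $t_j^*$ be the payments for slot $j$ in the equilibrium and in the VCG outcome, with totals $R$ and $R^*$. Put $\delta=t^*_m=\alpha_mv_{m+1}$. We have $t_{m-1}\ge(\alpha_{m-1}-\alpha_m)v_m=t^*_{m-1}-\delta$, by (ii) if $\sigma(m)=m$ and by (iii) otherwise. As $\pi_j\ge v_{j+1}$ for $j<m-1$, and $t_m\ge0$, we get $t_j\ge t_j^*-\delta$ for all $j$. So $R^*\le R+m\delta$. One of agents $m$ and $m+1$ loses, so (iii) and \eqref{eq:monotone} give $t_j\ge\alpha_jv_{m+1}\ge\delta$ for $j<m$. Thus $R\ge(m-1)\delta$, and $R^*\le\frac{2m-1}{m-1}R$.
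\end{proof}

For instance, if clicks fall by $30\%$ from each slot to the next, the ratio in (b) is below $1.03$ with five slots and below $1.004$ with ten. In GSP, by contrast, the first slot can be misallocated. Starting from the VCG outcome, exchange agents $1$ and $2$, let agent $2$ bid above $1$, and let the agent of rank $j+1$ bid $p_j$. With any remaining agents bidding $0$, this is an equilibrium, and its welfare ratio tends to $\alpha_1/\alpha_2$ as $v_2\to0$. GSP revenue can also be an arbitrarily small fraction of the VCG revenue \citep*{DFP11}.\\

We next ask whether the last slot can be protected too. Say that an auction \emph{guarantees efficiency} if, at every valuation profile, it has an equilibrium and all its equilibria are efficient. The third-price auction fails this test because the last price is set by a loser, who cannot herself buy at that price. On the other hand, it makes no use of the top bid. For $m\ge2$, define the \emph{circular third-price auction} by $\lambda\equiv0$ and
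$$q_j(c)=\tfrac12\,c_{j+1}\quad\text{for }j<m,\qquad q_m(c)=\min\{c_m,\ (c_1-2)^+\},$$
where $x^+=\max\{x,0\}$. Each slot but the last sells at half the bid two places below. The last sells at the amount by which the top bid exceeds $2$, capped at the highest losing bid. The rule does not depend on $\alpha$.

\begin{proposition}\label{prop:circular}
For any $n>m$ and any $\alpha$, a rival-priced auction that guarantees efficiency exists if and only if $m\ge2$. For $m\ge2$, every equilibrium outcome of the circular third-price auction is competitive, and the VCG outcome is one of them. For $m\ge3$, its equilibrium outcomes are exactly the competitive outcomes.
\end{proposition}

\begin{proof}
We begin with the impossibility. Let $m=1$, and suppose that a rival-priced auction with quote function $q$ guarantees efficiency. We claim that
\begin{equation}\label{eq:shift}
q(x,c_1,\dots,c_{n-2})=q(c)\qquad\text{whenever } 0<q(c)<1\text{ and }x>c_1.
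\end{equation}
At the profile $(x,c_1,\dots,c_{n-1})$, the winner pays $q(c)$ and every loser is quoted at least $q(c)$. The lowest bidder is quoted $q'=q(x,c_1,\dots,c_{n-2})$. If $q'>q(c)$, give the winner a valuation $w$ and the lowest bidder a valuation $w'$, where $q(c)<w<w'<\min\{1,q'\}$. Give everyone else distinct valuations in $(0,q(c))$. By Lemma \ref{lem:quotes}, the profile is then an inefficient equilibrium. This proves \eqref{eq:shift}.

If $0<q(c)<1$, then $n-1$ applications of \eqref{eq:shift} give $q(d)=q(c)$ for every $d$ with $d_1>\dots>d_{n-1}>c_1$. The same $d$ can be used for any two such vectors $c$, so $q$ takes at most one value in $(0,1)$. Choose valuations with $v_1$ below this value, if there is one, and take an equilibrium. Its price is at most $v_1$, and so equals $0$. The profile then remains an equilibrium when the winner's valuation is lowered to $v_n/2$, and it is now inefficient. This is a contradiction.\\

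Now let $m\ge2$, and take an equilibrium $b$ of the circular third-price auction. Let $w_r$ be the valuation at rank $r$. The prices are $p_j=b_{(j+2)}/2$ for $j<m$, and $p_m=\min\{b_{(m+1)},(b_{(1)}-2)^+\}$.
\begin{enumerate}
\item Neighboring winners: Let $j<m$. Rank $j+1$ is quoted $p_j$ for slot $j$. Rank $j$ is quoted at most $p_{j+1}$ for slot $j+1$, with equality unless $m=2$. By \eqref{eq:step}, $w_j\ge\pi_j\ge w_{j+1}$.
\item The last winner: We have $w_m\ge p_m$. If $p_m=b_{(m+1)}$, then $p_{m-1}=p_m/2$, and she gains by moving up, since $\alpha_{m-1}(w_m-p_m/2)>\alpha_m(w_m-p_m)$. So $p_m=(b_{(1)}-2)^+<b_{(m+1)}$.
\item Losers: Every loser faces $c_1=b_{(1)}$ and $c_m=b_{(m)}>p_m$. She is thus quoted exactly $p_m$ for slot $m$, and her valuation is at most $p_m$.
\end{enumerate}
Hence $\sigma(j)=j$ and $\pi_j\in[v_{j+1},v_j]$ for all $j\le m$, so the outcome is competitive.\\

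It remains to construct equilibria. Take a competitive outcome in which $\pi_j<v_1$ for some $j<m$. This condition holds in the VCG outcome, where $\pi_1=v_2$. It holds in every competitive outcome when $m\ge3$, as $\pi_2\le v_2$. By \eqref{eq:step}, it implies that agent $1$ strictly prefers slot $1$ to slot $m$ at prices $p$. For $0<\varepsilon<p_m$, consider
$$b=(2+p_m,\ 2+p_m-\varepsilon,\ 2p_1,\ \dots,\ 2p_{m-1},\ \underbrace{0,\dots,0}_{n-m-1\text{ agents}}).$$
Competitive prices are below $1$ and satisfy \eqref{eq:monotone}, by the same induction as before. So the first $m+1$ bids are strictly decreasing, and every agent faces $c_m\ge2p_{m-1}>p_m$. The profile thus yields the given outcome. Every quote for a slot $j<m$ is at least $p_j$. Every quote for slot $m$ equals $p_m$, except that agent $1$ is quoted $p_m-\varepsilon$. For small $\varepsilon$ she still prefers slot $1$, and $b$ is an equilibrium by Lemma \ref{lem:quotes}.
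\end{proof}

Our final result lets the price depend on the winner's own bid. This makes it possible to cover a single slot, slot-dependent valuations, and private information with one rule. The rule is more contrived than the previous ones, and its purpose is to show what one bid per agent can achieve.

\begin{proposition}\label{prop:exact}
For any $n>m\ge1$, there is an auction, with $q_1,\dots,q_m$ and $\lambda$ continuous and independent of $\alpha$, that has both of the following properties.
\begin{enumerate}[label=(\alph*)]
\item For all slot-dependent valuations, its equilibrium outcomes are exactly the competitive outcomes.
\item Suppose instead that valuations are slot-independent, private, and drawn independently from a common atomless distribution whose support is an interval in $[0,1]$. Then it has an efficient Bayes--Nash equilibrium with the same expected payments as the truthful equilibrium of the VCG auction.
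\end{enumerate}
\end{proposition}

\begin{proof}
Let $S=(n+1)^2$, and let $g(z)$ be the distance from $z$ to the nearest even integer. With the convention $c_n=0$, define
$$q_j(c)=g\Big(\med\Big\{c_j,\ S-\sum_{l}c_l,\ c_{j+1}\Big\}\Big),\qquad
\lambda(b)=\min\Big\{1,\ \Big|S-\sum_lb_l\Big|+(2-b_{(2)})^+\Big\}.$$
The median lies between the third price $c_{j+1}$ and the second price $c_j$. Since $0\le g(z)\le z$ for $z\ge0$, we have $0\le q_j(c)\le c_j$, as required. If the bids sum to $S$, the median for agent $i$ is $\med\{c_j,b_i,c_{j+1}\}=b_{(j+1)}$. In that case all agents receive the same quotes:
\begin{equation}\label{eq:common}
q_j(b_{-i})=g(b_{(j+1)})\qquad\text{for all } i\in N\text{ and } j\le m.
\end{equation}

(a) In any equilibrium, $\lambda(b)=0$ by Lemma \ref{lem:quotes}. The bids then sum to $S$, so \eqref{eq:common} holds and slot $j$ sells at the common quote. Lemma \ref{lem:quotes}(b) now says precisely that the outcome is competitive.

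Conversely, let $(\sigma,p)$ be competitive, so that each $p_j\in[0,1)$. Rank agents $\sigma(1),\dots,\sigma(m)$ first and the losers in any order. For $j\le m$, let rank $j+1$ bid $2(m+1-j)+p_j$, and let all ranks after $m+1$ bid $0$. These bids sum to less than $m^2+2m$. Let the first agent bid the amount that brings the total to $S\ge(m+2)^2$, which exceeds $2m+4$. The first $m+1$ bids are then strictly decreasing and $b_{(2)}\ge2$, so $\lambda(b)=0$. By \eqref{eq:common}, every agent is quoted $p_j$ for slot $j$. By Lemma \ref{lem:quotes}, $b$ is an equilibrium with outcome $(\sigma,p)$.

(b) Suppose that all rivals of an agent bid at most $1$. Whatever she bids, $b_{(2)}\le1$, and so $\lambda(b)=1$. Moreover $S-\sum_lc_l\ge1\ge c_j$, and so $q_j(c)=g(c_j)=c_j$. She therefore pays her own bid. It thus suffices to verify the usual symmetric equilibrium of the first-price position auction \citep*[see][]{CH}, and to check that its bids are at most $1$.

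Let $[\underline v,\bar v]$ be the support, and let $x(v)$ be the expected number of clicks of an agent with valuation $v$ when slots are assigned efficiently. The function $x$ is continuous and strictly increasing on the support, and $x(\underline v)=0$ since $n>m$. Define $\beta(\underline v)=\underline v$ and
$$\beta(v)=\frac1{x(v)}\int_{\underline v}^vz\,dx(z)\qquad\text{for }v>\underline v.$$
Then $\beta$ is continuous and strictly increasing, and $\beta(v)\le v\le1$. If her rivals follow $\beta$, an agent with valuation $v$ who bids $\beta(y)$ earns $\int_{\underline v}^y(v-z)\,dx(z)$, which is maximal at $y=v$. A bid below $\beta(\underline v)$ wins nothing, and a bid above $\beta(\bar v)$ wins the same slot as $\beta(\bar v)$ at a higher price. So $\beta$ is an efficient Bayes--Nash equilibrium. The expected payment at valuation $v$ is $\int_{\underline v}^vz\,dx(z)$, as in the VCG auction.
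\end{proof}

For a single object, part (a) says that agent $1$ wins at any price in $[v_2,v_1]$. These are the first-price outcomes of \citet*{GZ}, obtained here by a seller who does not know how the valuations are ordered.\\

We close with an example, in which all amounts are in cents. There are two slots with $\alpha=(4,1)$, and five agents with valuations $(90,40,30,20,10)$, so that $W^*=400$. In GSP, $b=(35,100,30,0,0)$ is an equilibrium with welfare $250$. Agent $2$ holds the first slot at a price of $35$, and agent $1$ would have to pay $100$ to take it. This outcome cannot survive under the third-price rule, where agent $1$ could take the slot at $35$. Worst-case welfare rises to $380$ for $k=3$, and to $390$ for $k=4$. One worst equilibrium for $k=3$ is $b=(100,15,10,80,45)$, in which agent $4$ wins the second slot at $15$. Agent $2$ sets that price, but she would pay $45$ if she bid for the slot herself. In the circular third-price auction, every equilibrium has welfare $400$. For example, $b=(235,234,90,0,0)$ sells the slots to agents $1$ and $2$ at prices $45$ and $35$, and all three losers are quoted $35$ for the second slot.

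\end{document}
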